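# Do Ties Hurt Ranking? The Noise Floor of Softmax-family Losses under SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

**The Softmax loss** maps distinct logits to distinct probabilities. Pu, Lian and Chen (2026) call this **strict order preservation** (SOP), and argue that **weakly order preserving** (WOP) losses, which can tie their predictions, are harder to train. We ask which kind ranks better under the noise of stochastic gradient descent. For free logits and a constant step $\gamma$, we study the **noise floor**: the worst long-run Top-$k$ regret over all label distributions and cutoffs. With $C$ classes, the floor is $\Theta(\sqrt\gamma)$ for Softmax and $\Theta(\min\{1,\sqrt{\gamma C^{\alpha-1}}\})$ for $\alpha$-Entmax. At equal initial loss, no separable Fenchel–Young loss improves on Softmax by more than a constant. A dense WOP loss, however, attains $O(\gamma\log^2(1/\gamma))$ uniformly in $C$, and $O(\gamma)$ for fixed $C$. Up to the logarithms, this is optimal among all smooth symmetric Fenchel–Young losses. No SOP loss attains $O(\gamma)$, so the best rate requires ties.

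## 1. Introduction

The **Fenchel–Young** (F-Y) framework generates Softmax, Sparsemax and $\alpha$-Entmax from different convex regularizers (Blondel et al., 2020). All three rank correctly at their population optimum. To distinguish them, Pu et al. (2026) introduce the SOP/WOP dichotomy and compare Jacobian norms. They conclude that the flat directions of WOP losses obstruct training, and they recommend Softmax as the default.

Every WOP loss in that study is sparse, so it leaves open whether ties themselves are harmful. Moreover, SGD with a constant step keeps fluctuating around the optimum, and the fluctuations reorder classes of similar probability. This raises a question: **which loss keeps the fluctuating ranking closest to the correct one, and is that loss SOP or WOP?**

Our contributions, summarized in Table 1, are the following.

- We prove a **lower bound on the regret of the SGD iterates** for every smooth symmetric F-Y loss. It depends only on what the regularizer charges for splitting a tie.
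- We determine the floors of **Softmax, Sparsemax and $\alpha$-Entmax**, and show that Softmax is order-optimal among separable losses.
- We show that a WOP loss, **Pooled Softmax**, nearly squares the floor of Softmax, simultaneously for all $k$ and uniformly in $C$.
- We show that **surrogate regret bounds cannot give this rate**. At the scale of Softmax, a bound that is uniform in $C$ has exponent at most $2/3$.

**Table 1.** Noise floors for $\gamma\le1/8$. Sparsemax is the case $\alpha=2$.

| Property | Softmax | $\alpha$-Entmax | Pooled Softmax |
|---|---|---|---|
| Ordering | SOP | WOP, sparse | WOP, dense |
| Jacobian norm | $\le1/2$ | $\le1$ | $\le1/2$ |
| Initial loss | $\log C$ | $\frac{1-C^{1-\alpha}}{\alpha(\alpha-1)}$ | between $\log C$ and $2\log C$ |
| Noise floor | $\Theta(\sqrt\gamma)$ | $\Theta(\min\{1,\sqrt{\gamma C^{\alpha-1}}\})$ | $\Omega(\gamma)$ and $O(\gamma\log^2\frac1\gamma)$ |

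## 2. Foundations

### 2.1 Preliminaries

As in calibration theory, we fix one input and treat its logits $s\in\mathbb R^C$ as free parameters, with $C\ge2$. Labels $Y_0,Y_1,\dots$ are drawn independently from a distribution $\eta$ in the simplex $\Delta$.

We write $x_{(1)}\ge\dots\ge x_{(C)}$ for the sorted entries of $x$, and $x(I)=\sum_{i\in I}x_i$. The uniform distribution on the first $n$ classes is $u_n$. The symbols $c,c'$ denote positive absolute constants, which may change between statements.

### 2.2 Fenchel–Young Framework

Throughout, the regularizer $\Omega:\Delta\to\mathbb R$ is continuous, convex and permutation invariant. Its prediction map
$$p(s)=\nabla\Omega^*(s)=\arg\max_{q\in\Delta}\{\langle q,s\rangle-\Omega(q)\}$$
is assumed $L$-Lipschitz in $\ell_2$. This $L$ is the Jacobian bound studied by Pu et al. The map is **SOP** if $s_i>s_j$ always implies $p_i>p_j$. Otherwise it is **WOP**, since it never reverses an order (Lemma A.1).

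The loss is $\ell(y,s)=\Omega^*(s)+\Omega(e_y)-s_y$. Its excess risk is
$$\mathcal E(s)=\max_{q\in\Delta}\{\langle q-\eta,s\rangle+\Omega(\eta)-\Omega(q)\}.\tag{1}$$

We call $\Omega$ **separable** if $\Omega(q)=\sum_i\omega(q_i)$ for a continuous convex $\omega$, which may depend on $C$. Softmax has $\Omega_1(q)=\sum_iq_i\log q_i$. For $1<\alpha\le2$, $\alpha$-Entmax has $\Omega_\alpha(q)=(\sum_iq_i^\alpha-1)/(\alpha(\alpha-1))$ (Martins and Astudillo, 2016; Peters et al., 2019).

### 2.3 Evaluation Metrics

SGD starts at $s^0=0$ and updates
$$s^{t+1}=s^t+\gamma\big(e_{Y_t}-p(s^t)\big).$$
Classes are ranked by their logits, with equal logits ordered by any fixed rule. The Top-$k$ regret is
$$\mathrm{Reg}_k(s)=\sum_{r\le k}\eta_{(r)}-\eta(\mathrm{Top}_k(s)).$$

**Definition 2.1 (Noise floor).** Write $\mathrm{Av}[X]=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E X(s^t)$. The noise floor is
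$$F(\Omega,\gamma)=\sup_{\eta\in\Delta}\max_k\mathrm{Av}[\mathrm{Reg}_k].$$

DCG regret, at any cutoff, is a combination of the $\mathrm{Reg}_k$ with nonnegative weights of sum at most one. Upper bounds on $F$ therefore also apply to DCG.

Multiplying $\Omega$ and $\gamma$ by the same number only rescales the logits. To compare different losses, we measure scale by the **initial loss** $H$ and define a normalized step:
$$H=\ell(y,0)=\Omega(e_1)-\Omega(u_C),\qquad \bar\gamma=\frac{\gamma\log C}{H}.$$
For Softmax, $\bar\gamma=\gamma$.

## 3. Main Results

### 3.1 Noise Floor of Fenchel–Young Losses

Suppose $\eta^0\in\Delta$ has $2n$ coordinates equal to $\theta$, where $2n\theta\ge1/2$. Obtain $\eta^\delta$ by multiplying $n$ of them by $1+\delta$ and the other $n$ by $1-\delta$. Our first result says that SGD cannot resolve such a split if it costs at most $\gamma$.

**Theorem 3.1 (Splitting a tie).** *If $\gamma L<1$, $0<\delta\le1$ and $\Omega(\eta^\delta)-\Omega(\eta^0)\le\gamma$, then $F(\Omega,\gamma)\ge c\delta$.*

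*Proof.* See Appendix A.2. ∎

**Theorem 3.2 (Softmax-family floors).** *Let $\gamma L<1$.*

*(a) Every $\Omega$ satisfies $F(\Omega,\gamma)\ge c\min\{1,\bar\gamma\}$.*

*(b) If $\Omega$ is separable and $C\ge16$, then $F(\Omega,\gamma)\ge c\min\{1,\sqrt{\bar\gamma}\}$.*

*(c) For $1\le\alpha\le2$, $F(\Omega_\alpha,\gamma)=\Theta(\min\{1,\sqrt{\gamma C^{\alpha-1}}\})$, with absolute constants.*

*(d) For a fixed SOP loss, $F(\Omega,\gamma)/\gamma\to\infty$ as $\gamma\to0$. If $p$ has a Jacobian of rank $C-1$ at $0$, then moreover $\liminf_{\gamma\to0}F(\Omega,\gamma)/\sqrt\gamma>0$.*

*Proof.* See Appendix A.3. ∎

Parts (b) and (c) support the preference for Softmax within the familiar family. To reach the same floor, $\alpha$-Entmax needs a step smaller by a factor of order $C^{\alpha-1}$, whereas the Jacobian bounds differ by a factor of two. Part (d) identifies the limitation of Softmax: its full curvature forces a square-root floor.

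### 3.2 WOP Dense Alternative: Pooled Softmax

By Theorem 3.1, a linear floor requires a regularizer with kinks at ties. We add such kinks at every rank:
$$\Omega_{\rm P}(q)=\sum_iq_i\log q_i+R(q),\qquad R(q)=-\sum_{r=1}^Cq_{(r)}\log r .$$
This is the convolutional construction of Cao et al. (2025), applied to the target loss $\log(\text{rank of the label})$.

**Proposition 3.3.** *The regularizer $\Omega_{\rm P}$ has $L\le1/2$ and $\log C\le H\le2\log C$. Its loss satisfies*
$$\log\sum_je^{s_j}-s_y\ \le\ \ell(y,s)\ \le\ 2\log\sum_je^{s_j/2}-s_y .$$
*In sorted order, $p(s)=\mathrm{softmax}(v)$, where $v$ is the nonincreasing least-squares fit to $(s_{(r)}+\log r)_r$. The map is WOP, has full support, and takes $O(C\log C)$ operations.*

*Proof.* See Appendix A.4. ∎

The loss thus lies between the Softmax losses at temperatures one and two. Its floor is nevertheless of smaller order than both of theirs.

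**Theorem 3.4 (Near-optimal floor).** *For all $C\ge2$ and $0<\gamma\le1/8$,*
$$c\gamma\ \le\ F(\Omega_{\rm P},\gamma)\ \le\ \min\big\{C^2\gamma,\ c'\gamma\log^2(1/\gamma)\big\}.$$

*Proof.* See Appendices A.5 and A.6. ∎

For each fixed $C$, the optimal order is therefore exactly $\gamma$, and only WOP losses attain it.

The two-class case gives the intuition. Near a tie, Softmax contracts $s_1-s_2$ at a rate of order $\gamma$. It remembers about $1/\gamma$ labels, enough to resolve probability gaps of order $\sqrt\gamma$. Pooled Softmax predicts a tie whenever $|s_1-s_2|\le\log2$. In that band the logit gap simply counts labels, and it does so for about $1/\gamma^2$ steps, enough to resolve gaps of order $\gamma$.

### 3.3 Limits of Surrogate Regret Bounds

The usual analysis would combine $\mathrm{Av}[\mathcal E]\le\gamma$ with a pointwise bound on $\mathrm{Reg}_k$ in terms of $\mathcal E$. This yields the term $C^2\gamma$, but it cannot yield the uniform rate for any regularizer of comparable scale.

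**Proposition 3.5.** *Let $0<\rho\le1$. If $\mathrm{Reg}_k(s)\le\kappa\,\mathcal E(s)^\rho$ for all $\eta,s,k$, then $H\kappa^{1/\rho}\ge C^{3-2/\rho}/6$.*

*Proof.* Put $d=2/(C(C+1))\ge C^{-2}$ and $\eta_i=(C+1-i)d$. Choose $s\in\partial\Omega(\eta)$. Then $p(s)=\eta$ and $\mathcal E(s)=0$, and $s$ is strictly decreasing by Lemma A.1.

Exchanging $s_k$ and $s_{k+1}$ gives Top-$k$ regret $d$ and excess risk $d(s_k-s_{k+1})$. Every consecutive gap is therefore at least $g=\kappa^{-1/\rho}d^{1/\rho-1}$. Since $u_C$ minimizes $\Omega$,
$$H\ge\Omega(e_1)-\Omega(\eta)\ge\langle s,e_1-\eta\rangle\ge g\sum_i(i-1)\eta_i=\frac{g(C-1)}3\ge\frac{gC}6.\qquad∎$$

When $H=O(\log C)$, a linear bound needs $\kappa=\Omega(C/\log C)$, and every exponent above $2/3$ loses a power of $C$. The proof of Theorem 3.4 instead analyzes the trajectory directly.

## 4. Related Works

**Surrogate regret.** Frongillo and Waggoner (2021) prove linear regret bounds for polyhedral losses, and a square-root barrier for locally smooth, strongly convex ones. The closest work is Cao et al. (2025). They obtain a smooth loss with a linear bound by adding a target's negative Bayes risk to the regularizer, and we take that device from them. Mohri and Zhong (2026) give another smooth family with linear bounds. These results concern inequalities over all score vectors. Our lower bounds concern the scores that SGD actually visits, and our uniform upper bound exceeds what Proposition 3.5 permits such inequalities to give.

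**Sorted penalties.** The reduction of sorted penalties to isotonic regression is standard (Bogdan et al., 2015). Niculae and Blondel (2017) use such a penalty to tie attention weights.

**Constant-step dynamics.** For Elo ratings, Olesker-Taylor and Zanetti (2024) and Cortez and Tossounian (2024) prove stationary error bounds of order $\sqrt\gamma$. The nonexpansive coupling in our lower bound also appears in that literature. Zucchet et al. (2026) derive a noise floor for cross-entropy training through a continuous-time approximation. We compare ranking floors across losses and optimize over the loss.

## 5. Conclusion

Sparsity and weak order preservation have different effects on ranking under constant-step SGD:

- Among separable F-Y losses, Softmax has the best floor up to a constant. Sparsemax and $\alpha$-Entmax pay a power of $C$.
- Among all smooth symmetric F-Y losses, the best floor is linear in the normalized step, up to logarithms. Exact linearity for a fixed loss requires WOP.

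A factor $\log^2(1/\gamma)$ remains between our uniform bounds, and we have not optimized the constants. The results concern free logits and unaveraged iterates. We make no claim about shared parameters, adaptive optimizers or empirical performance.

## References

- Blondel, Martins and Niculae (2020). Learning with Fenchel–Young losses. *JMLR*.
- Bogdan, van den Berg, Sabatti, Su and Candès (2015). SLOPE: adaptive variable selection via convex optimization. *Annals of Applied Statistics*.
- Cao, Bao, Feng and An (2025). Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. arXiv:2505.09432.
- Cortez and Tossounian (2024). Convergence and stationary distribution of Elo rating systems. arXiv:2410.09180.
- Frongillo and Waggoner (2021). Surrogate regret bounds for polyhedral losses. *NeurIPS*.
- Martins and Astudillo (2016). From softmax to sparsemax. *ICML*.
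- Mohri and Zhong (2026). Linear-core surrogates. arXiv:2604.27742.
- Niculae and Blondel (2017). A regularized framework for sparse and structured neural attention. *NeurIPS*.
- Olesker-Taylor and Zanetti (2024). An analysis of Elo rating systems via Markov chains. arXiv:2406.05869.
- Peters, Niculae and Martins (2019). Sparse sequence-to-sequence models. *ACL*.
- Pu, Lian and Chen (2026). Is Softmax loss all you need? A principled analysis of Softmax-family loss. arXiv:2601.22745.
- Zucchet, Lee and Linderman (2026). Language models suffer from a curse of ambiguity. arXiv:2608.15448.

## A. Supplementaries of Main Results

### A.1 Basic Properties of the Dynamics

**Lemma A.1.**

*(i) $(p_i-p_j)(s_i-s_j)\ge0$ and $|p_i-p_j|\le L|s_i-s_j|$.*

*(ii) If $\gamma L\le2$, the $\ell_2$ distance between two runs with the same labels never increases.*

*(iii) $\mathrm{Av}[\mathcal E]\le\gamma$.*

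*Proof.* For (i), apply monotonicity and Lipschitz continuity of $p$ to $s$ and the vector with $s_i,s_j$ exchanged. Part (ii) follows from the Baillon–Haddad inequality for gradients of smooth convex functions:
$$\langle p(s)-p(s'),s-s'\rangle\ge\|p(s)-p(s')\|^2/L.$$
For (iii), note that $\nabla\mathcal E=p-\eta$ and $\|e_y-p\|^2\le2$. By convexity, every $z$ satisfies
$$\mathbb E\big[\|s^{t+1}-z\|^2\mid s^t\big]\le\|s^t-z\|^2-2\gamma\big(\mathcal E(s^t)-\mathcal E(z)\big)+2\gamma^2.$$
Sum over $t$ and use $\inf_z\mathcal E(z)=0$. ∎

### A.2 Proof of Theorem 3.1

Put $\varepsilon=\delta/50$, $K=\lceil17/\delta\rceil$ and $\eta=\eta^\varepsilon$. Pair each raised class $i_l$ with a lowered class $j_l$, and set $D_l=s_{i_l}-s_{j_l}$ for $l\le n$.

**1. Many gaps are small.** Given $s$, let $q$ agree with $\eta^\delta$ on the pairs with $D_l>0$, and with $\eta$ elsewhere. It is a convex combination of permutations of $\eta^\delta$, so $\Omega(q)\le\Omega(\eta^\delta)$. Likewise $\Omega(\eta^0)\le\Omega(\eta)$. By (1),
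$$(\delta-\varepsilon)\theta\sum_l(D_l)_+\le\mathcal E(s)+\gamma.$$
Lemma A.1 and $n\theta\ge1/4$ give $\mathrm{Av}[\frac1n\sum_l(D_l)_+]\le K\gamma/2$. By Markov's inequality,
$$\liminf_{T\to\infty}\frac1{nT}\sum_{t<T}\sum_l\Pr(D_l^t\le K\gamma)\ge\frac12.\tag{2}$$

**2. A small gap is often reversed.** Fix a pair $(i,j)$ with gap $D$, and put $U=\lceil K^2/\theta\rceil$. We claim that
$$\Pr(D^{t+U}<0\mid s^t)\ge c\quad\text{whenever }D^t\le K\gamma.\tag{3}$$
By Lemma A.1(i) and $\gamma L<1$, each update has the form
$$D\leftarrow aD+\gamma\big(\mathbf 1_{Y=i}-\mathbf 1_{Y=j}\big),\tag{4}$$
where $a\in(0,1]$ depends on the state.

The number $N$ of labels in $\{i,j\}$ during the next $U$ steps is binomial, with mean in $[2K^2,2K^2+1]$. Since $K\ge17$, Chebyshev's inequality gives $K^2+2\le N\le3K^2$ with probability at least $1/2$.

Condition on the times of these labels and on all other labels, with $N$ in this range. What remains are $N$ independent signs of mean $\varepsilon$, where $+1$ means label $i$. Call their law $P$, and let $Q$ be the law of fair signs. For any event $E$, Cauchy–Schwarz and $\varepsilon K\le0.36$ give
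$$P(E)\ge(1-\varepsilon^2)^NQ(E)^2\ge Q(E)^2/2.$$
It therefore suffices to prove (3) under $Q$.

Let $s^{t'}$ be the iterate just before sign $N-1$ is used. Let $\tau$ be the first time in $[t,t']$ at which $|D|\le\gamma$, with $\tau=\infty$ if there is none. Let $G$ be the event that the partial sums of the first $K^2$ signs reach $-K$. Its probability is positive for each $K$ and stays bounded away from zero by the central limit theorem. Hence $Q(G)\ge c$.

- **Case $\tau=\infty$.** By (4), $D$ keeps its sign on $[t,t']$. If it stays positive, it is at most $D^t$ plus $\gamma$ times the partial sum of the signs. This is impossible on $G$, so on $G$ we have $D^{t'}<0$.
- **Case $\tau<\infty$.** Flip all signs used after reaching $s^\tau$. This is a $Q$-preserving involution on $\{\tau<\infty\}$. Call the flipped run $\tilde s$, and let $\pi$ exchange coordinates $i,j$. By symmetry, $\pi\tilde s$ is the run from $\pi s^\tau$ with the original labels. Lemma A.1(ii) gives
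$$\|\pi\tilde s^{t'}-s^{t'}\|\le\|\pi s^\tau-s^\tau\|\le\sqrt2\gamma.$$
Thus $D^{t'}+\tilde D^{t'}\le2\gamma$, and at least one of the two gaps is at most $\gamma$.

Together, the cases give $Q(D^{t'}\le\gamma)\ge Q(G)/2$. Independently, the last two signs are both $-1$ with probability $1/4$. When both events occur, (4) forces $D^{t+U}<0$. This proves (3).

**3. Reversals cause regret.** Take $k=\#\{i:\eta_i>\theta\}$. Then $\mathrm{Reg}_k$ is the sum of $|\eta_i-\theta|$ over the classes on the wrong side of the cutoff. Each reversed pair contains such a class, so
$$\mathrm{Reg}_k\ge\varepsilon\theta\,\#\{l:D_l<0\}.$$
Now (2) and (3) give $\mathrm{Av}[\mathrm{Reg}_k]\ge c\,\varepsilon\theta n/2\ge c'\delta$. ∎

### A.3 Proof of Theorem 3.2

**(a)** The differences $\Omega(u_n)-\Omega(u_{2n})$, over powers of two $n\le C/2$, sum to at most $H$. One of them is at most $H/\lfloor\log_2C\rfloor$. For that $n$, take $\eta^0=u_{2n}$ and $\eta^1=u_n$. Convexity gives
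$$\Omega(\eta^\delta)-\Omega(\eta^0)\le\delta H/\lfloor\log_2C\rfloor.$$
Apply Theorem 3.1 with $\delta=\min\{1,\gamma\lfloor\log_2C\rfloor/H\}$.

**(b)** Writing $\omega'$ for the right derivative, we have
$$H=\int_0^1\big(\omega'(x)-\omega'(x/C)\big)\,dx\ge\tfrac12\big(\omega'(1/2)-\omega'(1/C)\big).$$
Set $\delta=\min\{1/2,\sqrt{\bar\gamma/12}\}$. Consider the values $\theta=(2/C)e^{3\delta j}\le1/4$, for integers $j\ge0$. There are at least $\log(C/8)/(3\delta)\ge\log C/(12\delta)$ of them.

The intervals $[\theta(1-\delta),\theta(1+\delta)]$ are disjoint and lie in $[1/C,1/2]$. Across one of them, $\omega'$ increases by at most $24\delta H/\log C$. For this $\theta$, take $n=\lfloor1/(2\theta)\rfloor$ and put the leftover mass on one further class. Then $1/2\le2n\theta\le1$ and
$$\Omega(\eta^\delta)-\Omega(\eta^0)\le n\theta\delta\cdot\frac{24\delta H}{\log C}\le\gamma,$$
so Theorem 3.1 applies.

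**(c)** The Hessian of $\Omega_\alpha$ is $\mathrm{diag}(q_i^{\alpha-2})$. For $\eta^0=u_C$, $n=\lfloor C/2\rfloor$ and $\delta\le1/2$, the split therefore costs at most $C^{1-\alpha}\delta^2$. Theorem 3.1 gives the lower bound.

For the upper bound, Cauchy–Schwarz gives
$$\|x\|_1^2\le\sum_iq_i^{2-\alpha}\sum_iq_i^{\alpha-2}x_i^2\le C^{\alpha-1}\sum_iq_i^{\alpha-2}x_i^2.$$
Thus $\Omega_\alpha$ is $C^{1-\alpha}$-strongly convex in $\ell_1$, and $\mathcal E\ge\frac12C^{1-\alpha}\|p-\eta\|_1^2$. Since $\mathrm{Top}_k(s)$ is also a top-$k$ set of $p$, we have $\mathrm{Reg}_k\le\|p-\eta\|_1$. Jensen's inequality and Lemma A.1(iii) yield $F\le\sqrt{2\gamma C^{\alpha-1}}$. Trivially $F\le1$.

**(d)** Take $\eta^0=u_C$ and $n=\lfloor C/2\rfloor$. Under SOP, $\partial\Omega(u_C)=\{s:p(s)=u_C\}$ contains only constant vectors. Since $u_C$ is in the relative interior of $\Delta$, all directional derivatives along $\Delta$ vanish there. The split costs $o(\delta)$, so $\delta=M\gamma$ is allowed for any fixed $M$ once $\gamma$ is small.

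Under the rank assumption, there is $\mu>0$ such that $\Omega^*(s)-\Omega^*(0)\ge\mu\|s\|^2$ for small $s\perp\mathbf 1$. Convexity and conjugation give $\Omega(u_C+x)-\Omega(u_C)\le\|x\|^2/(4\mu)$ for small $x\perp\mathbf 1$. We may then take $\delta$ proportional to $\sqrt\gamma$. ∎

### A.4 Properties of Pooled Softmax

From now on $\Omega=\Omega_{\rm P}$ and $w_r=-\log r$.

*Proof of Proposition 3.3.* The function $R(q)$ is the maximum of $\langle q,z\rangle$ over permutations $z$ of $w$, so it is convex. By Pinsker's inequality, $\Omega_1$ is $2$-strongly convex in $\ell_2$ on $\Delta$. Hence $L\le1/2$. Since $q_{(r)}\le1/r$, we have $2\Omega_1\le\Omega_{\rm P}\le\Omega_1$. Conjugation gives the bounds on $\ell$ and $H$.

Assume $s$ is sorted, and put $z=s-v$. On each maximal constant block of $v$, the partial sums of $s-w-v$ are nonpositive and the total is zero. These are the optimality conditions of isotonic regression. As $z$ is nonincreasing on the block, it is majorized there by $w$.

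Thus $z$ is a convex combination of within-block permutations of $w$. Each of these attains the maximum defining $R$ at $\mathrm{softmax}(v)$. It follows that $s=v+z\in\partial\Omega_{\rm P}(\mathrm{softmax}(v))$, which proves the formula.

Sorting and pooling adjacent violators take $O(C\log C)$ operations. Sufficiently close distinct logits make $v$ constant, so the map is WOP. ∎

Call $r<C$ a **boundary** if $p_{(r)}>p_{(r+1)}$. The next lemma says that logits cannot be crowded around a boundary.

**Lemma A.2 (Spacing).** *Let $r$ be a boundary and $a\le r$. For $\beta\ge8$ and $d\ge0$,*
$$\sum_{b>r,\ b-a\ge d}e^{-\beta(s_{(a)}-s_{(b)})}\le r\,(1+d/r)^{-\beta/4}.\tag{5}$$

*Proof.* Fix $b>r$. In $p$, move a small mass uniformly from ranks $a,\dots,r$ to ranks $r+1,\dots,b$. This preserves the order and does not increase $\Omega_1$. Optimality of $p$ and concavity of the logarithm give
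$$
\begin{aligned}
s_{(a)}-s_{(b)}&\ge\operatorname*{mean}_{r<l\le b}\log l-\operatorname*{mean}_{a\le l\le r}\log l
\ \ge\ \tfrac12\log(rb)-\log\tfrac{a+r}2\\
&\ge\tfrac12\log\tfrac br+\tfrac{r-a}{2r}\ \ge\ \tfrac12\log\big(1+\tfrac{b-a}r\big).
\end{aligned}
$$
The sum is therefore at most $(1+d/r)^{-\beta/4}\sum_{l\ge1}(1+l/r)^{-2}$, and this last series is at most $r$. ∎

### A.5 Counting Inversions along the Trajectory

For $0\le\lambda_0<\lambda_1$, let $A=\{i:\eta_i\ge\lambda_1\}$ and $B=\{j:\eta_j\le\lambda_0\}$. Let $M_{\lambda_0,\lambda_1}(s)$ be the largest number of disjoint pairs $(i,j)\in A\times B$ with $s_j\ge s_i$. Put $\Lambda=2\log(1/\gamma)$, so that $\Lambda\ge4$ when $\gamma\le1/8$.

**Lemma A.3.** *For $\gamma\le1/8$, we have $(\lambda_1-\lambda_0)\,\mathrm{Av}[M_{\lambda_0,\lambda_1}]\le c'\gamma\Lambda$.*

*Proof.* We may assume $A\ne\emptyset$. We may also assume $\lambda_0\ge\lambda_1/2$, because raising $\lambda_0$ to $\lambda_1/2$ cannot decrease $M$ and at most halves $\lambda_1-\lambda_0$. Define
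$$\varepsilon=\frac{\lambda_1}{\lambda_0}-1\le1,\qquad\sigma=\tfrac12\log(1+\varepsilon)\in\Big[\frac\varepsilon3,\frac\varepsilon2\Big],\qquad\beta=\frac\sigma\gamma .$$
If $\beta<16\Lambda$, then $M\le|A|\le1/\lambda_1$ gives $(\lambda_1-\lambda_0)M\le\varepsilon<48\gamma\Lambda$. So assume $\beta\ge16\Lambda$, and set
$$N=\lceil1/\lambda_0\rceil\le2/\lambda_0,\qquad m_0=\lfloor128N\Lambda/\beta\rfloor .$$
Note that $|A|\le|B^c|\le N$ and $(\lambda_1-\lambda_0)m_0\le768\gamma\Lambda$.

We use the potential
$$\Phi(s)=\sum_{m\ge0}\ \sum_{\substack{I\subseteq A,\ J\subseteq B\\|I|=|J|=m}}\exp\Big(\beta\big(s(J)-s(I)\big)+\Lambda|m-m_0|\Big)\ \ge1.$$
Let $\mu$ be the distribution on $(I,J)$ proportional to these terms. Steps 1 and 2 hold for every fixed $s$.

**1. The potential detects inversions.** We claim that
$$M\le8m_0+8\,\mathbb E_\mu m.\tag{6}$$
Suppose $M>8m_0$, and fix $M$ disjoint inverted pairs. Given $(I,J)$ with $m\le M/4$, add every one of these pairs that avoids $I\cup J$. The new size is at least $M-m\ge3M/4$. The quantity $s(J)-s(I)$ does not decrease, and $|m-m_0|$ increases by at least $3M/8$.

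This map is at most $2^M$-to-one. Hence $\mu(m\le M/4)\le(2e^{-3\Lambda/8})^M\le1/2$, which proves (6).

**2. The prediction barely increases the potential.** Put $g=p(I)-p(J)$. We claim that
$$\mathbb E_\mu g_+\le3\gamma.\tag{7}$$
For a rank $r$, let $x=|I\cap\mathrm{Top}_r|$, $y=|J\setminus\mathrm{Top}_r|$ and $z_r=(x+y-m)_+$. Summation by parts gives
$$g_+\le\sum_{r<C}(p_{(r)}-p_{(r+1)})z_r,\qquad\sum_{r<C}r\,(p_{(r)}-p_{(r+1)})\le1.$$
It suffices to show $\mathbb E_\mu z_r\le3\gamma r$ at each boundary $r$. Observe that $z_r\le\min\{x,y\}$.

*Case $r\le4N$.* Call $(i,j)\in I\times J$ a crossing pair if $i$ has rank $a\le r$ and $j$ has rank $b>r$. There are $xy\ge z_r^2$ crossing pairs. Deleting a specified pair from $(I,J)$ is injective. The ratio of the old weight to the new one is
$$e^{-\beta(s_{(a)}-s_{(b)})}\times\begin{cases}e^{-\Lambda},&m\le m_0,\\ e^{\Lambda},&m>m_0.\end{cases}$$
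Summing over pairs and using (5) with $d=0$ gives
$$\mathbb E_\mu[z_r^2;\,m\le m_0]\le e^{-\Lambda}r^2.$$

Now suppose $m>m_0$ and $z_r>0$. Take the $\lceil x/2\rceil$ smallest ranks in $I\cap\mathrm{Top}_r$ and the $\lceil y/2\rceil$ largest ranks in $J\setminus\mathrm{Top}_r$. They form at least $xy/4$ crossing pairs, each with
$$b-a\ge\lfloor x/2\rfloor+\lfloor y/2\rfloor+1\ge\frac{x+y}2\ge\frac{m_0+1}2\ge\frac{16\Lambda r}\beta .$$
Apply the deletion bound to pairs this far apart. By (5),
$$\mathbb E_\mu[z_r^2;\,m>m_0]\le4e^{\Lambda}r^2(1+16\Lambda/\beta)^{-\beta/4}\le4e^{-\Lambda}r^2,$$
where we used $\log(1+h)\ge h/2$ on $[0,1]$. Since $e^{-\Lambda}=\gamma^2$, we obtain $\mathbb E_\mu z_r\le\sqrt5\,\gamma r$.

*Case $r>4N$.* At least $N$ of the top $3N$ classes lie in $B\setminus J$. Replacing a specified member of $J$ at rank $b>r$ by a specified such class at rank $a\le3N$ is injective. The ratio of the old weight to the new one is $e^{-\beta(s_{(a)}-s_{(b)})}$, and $b-a\ge r/4$. Counting the available replacements and using (5),
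$$N\,\mathbb E_\mu y\le3Nr(5/4)^{-\beta/4}\le3Nr(5/4)^{-4\Lambda}\le3Nr\gamma .$$
This proves (7).

**3. Labels decrease the potential.** One SGD step gives exactly
$$\frac{\Phi(s^{t+1})}{\Phi(s^t)}=\mathbb E_\mu\exp\Big(\sigma\big(g+\mathbf 1_{Y_t\in J}-\mathbf 1_{Y_t\in I}\big)\Big),$$
with $\mu$ evaluated at $s^t$. Since $e^\sigma=\sqrt{\lambda_1/\lambda_0}$,
$$\mathbb E_Ye^{\sigma(\mathbf 1_{Y\in J}-\mathbf 1_{Y\in I})}=1+\eta(J)(e^\sigma-1)-\eta(I)(1-e^{-\sigma})\le1-m\nu,$$
where $\nu=(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2\ge(\lambda_1-\lambda_0)\varepsilon/6$. Also $e^{\sigma g}\le1+2\sigma g_+$. Using (7) and $\log h\le h-1$, we get
$$\mathbb E[\log\Phi(s^{t+1})\mid s^t]-\log\Phi(s^t)\le3\varepsilon\gamma-\nu\,\mathbb E_\mu m .$$
Because $\log\Phi\ge0$, summing over $t$ gives $(\lambda_1-\lambda_0)\mathrm{Av}[\mathbb E_\mu m]\le18\gamma$. Together with (6),
$$(\lambda_1-\lambda_0)\,\mathrm{Av}[M]\le6144\,\gamma\Lambda+144\,\gamma.\qquad∎$$

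### A.6 Proof of Theorem 3.4

The lower bound follows from Theorem 3.2(a) and $H\le2\log C$.

For the upper bounds, index the classes so that $\eta_1\ge\dots\ge\eta_C$. Fix $k$ and put $\theta=\eta_k\le1/k$. Let $X=\{1,\dots,k\}\setminus\mathrm{Top}_k(s)$ and $X'=\mathrm{Top}_k(s)\setminus\{1,\dots,k\}$. These sets have equal size, and every logit in $X'$ is at least every logit in $X$. Moreover,
$$\mathrm{Reg}_k=\sum_{i\in X}(\eta_i-\theta)+\sum_{j\in X'}(\theta-\eta_j).\tag{8}$$

**1. Fixed $C$.** For $i\in X$ and $j\in X'$, obtain $q$ from $\eta$ by averaging coordinates $i$ and $j$. Then $\langle q-\eta,s\rangle\ge0$ and $\Omega_1(q)\le\Omega_1(\eta)$.

Choose a permutation of $w$ that attains $R(q)$ and gives $i$ the larger of the two weights. Distinct entries of $w$ differ by at least $1/C$. Evaluating this permutation at $\eta$ gives $R(\eta)-R(q)\ge(\eta_i-\eta_j)/(2C)$. By (1), $\eta_i-\eta_j\le2C\mathcal E$. Since $|X|\le C/2$, we have $\mathrm{Reg}_k\le C^2\mathcal E$, and Lemma A.1(iii) gives $F\le C^2\gamma$.

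**2. Uniform bound: heavy classes.** First-order optimality of $p$ and convexity of $R$ give
$$\langle s,\eta-p\rangle\le\langle\log p,\eta-p\rangle+R(\eta)-R(p).$$
Therefore
$$\mathcal E\ge\mathrm{KL}(\eta\|p)\ge\sum_i(\sqrt{\eta_i}-\sqrt{p_i})^2.$$
If $i\in X$ and $\eta_i>2/k$, then $p_i\le1/k<\eta_i/2$, so its summand is at least $\eta_i/12$. Such classes contribute at most $12\mathcal E$ to (8).

**3. Uniform bound: remaining classes.** At most $2k$ terms of (8) remain, each in $[0,2/k]$. For $h>0$, the number of them that are at least $h$ is at most $M_{\theta,\theta+h}+M_{\theta-h,\theta}$, where the second count is taken as zero if $h>\theta$. Consequently,
$$\mathrm{Reg}_k\le12\mathcal E+2\gamma+\int_{\gamma/k}^{2/k}\big(M_{\theta,\theta+h}+M_{\theta-h,\theta}\big)\,dh .$$
The integrand is bounded, so reverse Fatou applies. Lemmas A.1(iii) and A.3 give
$$\mathrm{Av}[\mathrm{Reg}_k]\le14\gamma+2c'\gamma\Lambda\log(2/\gamma).$$
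This is $O(\gamma\log^2(1/\gamma))$, with a constant independent of $C$, $k$ and $\eta$. ∎
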